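# Evolution Strategies With Weighted Recombination Are Minimax Optimal Under Changing Fitness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the sphere function, evolution strategies (ESs) reach the normalized convergence rate 0.25 with mirrored sampling, about 0.39 with selective mirroring, and 0.5 with negative recombination weights. We ask what such constants guarantee on other functions, and whether any algorithm can do better. We consider functions whose descent directions miss the optimum by an angle of at most $\theta$. They may be nonconvex and discontinuous, and they may change between generations. The worst-case rate with independent or fully mirrored samples is exactly $\cos^2\theta$ times the sphere rate. Our main result is that the best rate of *any* generation-based black-box algorithm, with exact function values and unlimited memory, is exactly $-\ln\sin\theta$. A rank-based ES with derandomized sampling attains it. The matching bound already holds for smooth strongly convex functions of condition number $K$, where it equals $\ln\frac{K+1}{K-1}$. On a single fixed function, no algorithm improves the worst-case rate by more than a factor $O(\ln(1/\cos\theta))$ when $\theta\ge\pi/3$.

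**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An algorithm has normalized convergence rate CR if $N$ evaluations in dimension $d$ reduce its distance to the optimum by a factor of about $\exp(-\mathrm{CR}\cdot N/d)$. Sampling and recombination schemes for ESs are commonly compared by this constant on the sphere. Positive weights give $0.25$, and Arnold [3] obtained $0.5$ by admitting negative ones. Auger, Brockhoff and Hansen [4] combined selective mirroring with pairwise selection and reported $0.39$ with positive weights. They had a reservation about negative weights: these move the parent towards points that were never evaluated, so their advantage may depend on special properties of the fitness. Two questions remain. Which of these constants survive when the fitness is far from linear on the scale of the population? And is there a limit to what further derandomization, or any other idea, can gain?

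Later work has gone beyond the sphere. It covers the quality gain on convex quadratics [2], linear convergence on smooth scaling-invariant functions [21] and near nondegenerate minima [12], and the (1+1)-ES on a wider class [1]. Ye [25] bounds the complexity of a rank-based method with negative weights on smooth functions, up to constants and logarithms.

Limits on the rate are known for comparison-based algorithms [20] and for isotropic sampling [16]. For algorithms that see function values, the order of the complexity has been determined in stochastic settings [11] and recently, in part up to logarithms, for fixed convex functions [10, 17, 24]. Exact constants are known when *gradients* are available. The subgradient method contracts by $\sin\theta$ per step under an angle condition with $\theta\ge\pi/4$ [13], and gradient descent is exactly optimal on a related class [14]. We know of no corresponding result per function evaluation.

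This paper gives one, and the optimal algorithm turns out to be an ES. With $\alpha=\cos\theta$, we prove that

- independent sampling with any ordered weights, negative ones included, and mirrored sampling with pairwise selection retain the fraction $\alpha^2$ of their sphere rate on all functions satisfying an angle condition (Theorems 1 and 2),
- when the fitness may change between generations, the optimal rate among all algorithms is $-\frac12\ln(1-\alpha^2)$, and an ES with orthogonal groups of offspring attains it (Theorems 3 and 4),
- ordinary weighted recombination, with rate $\alpha^2/2$, is optimal up to a factor $1-\alpha^2$ even if the sequence of functions is fixed in advance (Theorem 5), and
- on a single fixed function, every algorithm has worst-case rate $O(\alpha^2\ln(1/\alpha))$ for $\alpha\le1/2$ (Theorem 6).

Section 2 describes the strategies, the functions and the competing algorithms. Section 3 proves the guarantees and Section 4 the impossibility results. Section 5 compares the rates and states what remains open.

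**Notations.** The Euclidean norm and the operator norm are both written $\|\cdot\|$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\varphi$ and $\Phi$ are the standard normal pdf and cdf. The optimum is $x^*$. For a parent $X$ we put $R=\|x^*-X\|$ and $v=(x^*-X)/R$. In the proofs, asymptotic symbols refer to $d\to\infty$.

## 2. STRATEGIES, FUNCTIONS AND COMPETITORS

### 2.1 Independent and Mirrored Sampling

Let $Z$ be a $d\times n$ matrix with independent standard normal columns $z_1,\dots,z_n$, and let $\sigma$ be the step-size.

With *independent sampling*, the $\lambda=n$ points $X+\sigma z_i$ are evaluated. With *mirrored sampling*, the $\lambda=2n$ points $X\pm\sigma z_i$ are evaluated, and pairwise selection [4] keeps the better of $z_i$ and $-z_i$. A tie within a pair goes to the vector with positive first coordinate. *Selective mirroring* [4] mirrors only a given number of the worst $z_i$.

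In each case $n$ vectors remain. They are sorted from best to worst as $z_{1:n},\dots,z_{n:n}$, and the new parent is
$$X+\eta\sigma S,\qquad S=\sum_{i=1}^n w_i z_{i:n}.$$
The weights satisfy $w_1\ge\dots\ge w_n$ and $\sum w_i^2=1$. With mirroring we also require $w_n\ge0$. The learning rate $\eta>0$ is arbitrary, and $\eta=1/\sum|w_i|$ gives the algorithms of [4]. Pairwise selection ensures that $S=Z\psi$ for a unit vector $\psi$, so that
$$\|S\|\le\|Z\|,\qquad |\langle S,v\rangle|\le\|Z^\top v\| . \tag{1}$$

On a linear function $-\langle u,\cdot\rangle$ with $\|u\|=1$, symmetry gives $E[S]=bu$ for a constant $b$ that does not depend on $d$. We assume $b>0$. Optimizing the step-size in [4, Theorems 2 and 4] gives the sphere rate
$$\mathrm{CR}_{\rm sph}=\frac{b^2}{2\lambda}.$$
For independent sampling, the *optimal weights* are proportional to the expected normal order statistics. They satisfy $b^2/n\to1$ as $n\to\infty$ [3, 15], which is the rate $0.5$.

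### 2.2 The Angle Condition

Fix $\theta\in(0,\pi/2)$ and $\alpha=\cos\theta$. The class $\mathcal C_\theta(x^*)$ consists of the Borel functions $f:\mathbb R^d\to\mathbb R$ such that
$$\langle y'-y,\;x^*-y'\rangle>\sin\theta\,\|y'-y\|\,\|x^*-y'\|\quad\Longrightarrow\quad f(y')<f(y). \tag{2}$$
Thus a step must improve the fitness if, on arrival, the optimum lies ahead at an angle below $\pi/2-\theta$.

A convex function belongs to $\mathcal C_\theta(x^*)$ if every $y'\neq x^*$ has a nonzero subgradient $g$ within angle $\theta$ of $y'-x^*$. Indeed, the premise of (2) then gives $\langle g,y-y'\rangle>0$. For $x^*=0$, this covers every norm between $\alpha\|\cdot\|$ and $\|\cdot\|$, including those with sharp ridges. It also covers
$$\mathcal S_\theta(x^*)=\left\{\tfrac12\|\cdot-x^*\|^2+\phi\;:\;\nabla\phi\text{ is }(\sin\theta)\text{-Lipschitz},\ \nabla\phi(x^*)=0\right\}.$$
Up to scaling, these are the smooth strongly convex functions with minimizer $x^*$ and condition number at most $K$, where
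$$\sin\theta=\frac{K-1}{K+1},\qquad \alpha^2=\frac{4K}{(K+1)^2}.$$

The class $\mathcal C_\theta(x^*)$ is closed under sums, minima, maxima and strictly increasing transformations. It therefore contains discontinuous functions and functions with nonconvex sublevel sets. Its members increase strictly along open rays from $x^*$, so their level sets are null sets.

### 2.3 Black-Box Algorithms and Changing Fitness

An algorithm knows $\theta$ and that $\|x^*\|\le1$. It may be randomized, it receives exact function values, and its memory and computations are unlimited. Its decisions are Borel functions of its random seed and the answers so far.

Before generation $k$, the *environment* chooses $f_k\in\mathcal C_\theta(x^*)$, possibly depending on the earlier generations. The optimum does not move. A generation contains at least one evaluation and has two stages.

1. The algorithm evaluates $f_k$ at up to $\ell_d$ points, chosen freely and adaptively. Here $\ell_d=o(d)$ is any given sequence.
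2. It then names a list of at most $d^2$ points and evaluates as many of them as it wishes, in any adaptive order.

Only evaluations are counted. The model includes all strategies of [4], covariance matrix adaptation, finite differences with momentum, and surrogates fitted to the entire history. Some limit on a generation is necessary, since otherwise the whole run could be a single generation.

Let $N_{\rm gen}(d,\theta,\varepsilon)$ be the smallest budget with which some algorithm returns a point within $\varepsilon$ of $x^*$ with probability at least $2/3$, for every $x^*$ and every environment. Let $N_{\rm fix}(d,\theta,\varepsilon)$ be the same quantity for one fixed $f\in\mathcal C_\theta(x^*)$ and unrestricted adaptivity. Clearly $N_{\rm fix}\le N_{\rm gen}$.

### 2.4 Orthogonal Groups

The optimal strategy uses a form of orthogonal sampling [22]. Put $B=\lfloor d/n\rfloor$. Let $Q_1,\dots,Q_B$ be disjoint blocks of $n$ columns of a uniformly random orthogonal matrix. With independent standard normal $d\times n$ matrices $G_j$, define
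$$Z_j=Q_j(G_j^\top G_j)^{1/2}. \tag{3}$$
By the polar decomposition of a Gaussian matrix, each $Z_j$ has independent standard normal entries. Different groups are exactly orthogonal.

Algorithm 1 ranks and recombines each group separately and adds the results. It maintains a bound $\rho$ on the distance to the optimum. For $\theta'\ge\pi/4$, its step length follows the geometric rule of Shor and Goffin [13].

> **Algorithm 1** ES with orthogonal groups
>
> **given:** $\theta'\in(\theta,\pi/2)$, $n$, the optimal weights, $X=0$, $\rho=1$. **Repeat:**
>
> 1. Add to $X$ a uniform vector from the ball of radius $\rho/d$. Set $\rho\leftarrow(1+1/d)\rho$.
> 2. Draw $Z_1,\dots,Z_B$ by (3) and evaluate all offspring with $\sigma=\rho/d^2$.
> 3. Compute the recombined step $S_j$ of each group. Set $e=\sum_jS_j/\|\sum_jS_j\|$ and $\rho'=\rho$.
> 4. If $\theta'<\pi/4$, use a further generation to evaluate $X+te$ for all multiples $t\in[0,\rho]$ of $\Delta=\rho/\sqrt d$. With $\hat t$ the best of them, set $\rho'=\min\{\rho,(\hat t\cos\theta'+\Delta)/\cos2\theta'\}$.
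> 5. Set $X\leftarrow X+\rho'\cos\theta'\,e$ and $\rho\leftarrow\rho\,(\sin^2\theta'+2/\sqrt d)^{1/2}$.

## 3. CONVERGENCE RATE LOWER BOUNDS FOR WEIGHTED RECOMBINATION

### 3.1 Finite Dimension Results

Progress rates are usually obtained by linearizing the fitness, which is impossible on $\mathcal C_\theta$. We use the Gaussian isoperimetric inequality of Borell [7] and Sudakov and Tsirelson instead. It states that the open $t$-neighborhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+t)$.

We also need the standard bounds [8]
$$E\|Z\|^2\le d_n:=(\sqrt d+\sqrt n)^2+1,\qquad P\big(\|Z\|>\sqrt d+\sqrt n+t\big)\le e^{-t^2/2}, \tag{4}$$
and $\gamma(D^c)\le e^{-d/2}$ for the ball $D=\{\|z\|\le2\sqrt d\}$.

Put $J(p)=\varphi(\Phi^{-1}(p))$. For $0<\beta\le1$, let $\mathcal K_\beta$ be the open cone with axis $v$ and half-angle $\arcsin\beta$. The first lemma shows that a set which is monotone along this cone has its centroid displaced towards the optimum.

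**LEMMA 1.** *Let $A$ be a Borel set such that $z\in A\cap D$, $z'\in D$ and $z'-z\in\mathcal K_\beta$ imply $z'\in A$. Then*
$$\int_A\langle z,v\rangle\,d\gamma\ \ge\ \beta J(\gamma(A))-2e^{-d/4}.$$

PROOF. Let $A'$ be the union of $A\cap D$ and the open set $(A\cap D)+\mathcal K_\beta$. Then $A'\cap D=A\cap D$ and $A'+\mathcal K_\beta\subset A'$.

For $t>0$, the cone contains the open ball of radius $t\beta$ around $tv$. Hence $A'-tv$ contains the open $t\beta$-neighborhood of $A'$, and
$$\int_{A'}e^{t\langle z,v\rangle-t^2/2}\,d\gamma=\gamma(A'-tv)\ge\Phi\big(\Phi^{-1}(\gamma(A'))+t\beta\big).$$
Both sides agree at $t=0$. Differentiating there gives $\int_{A'}\langle z,v\rangle\,d\gamma\ge\beta J(\gamma(A'))$.

Replacing $A'$ by $A$ changes the integral by at most $\gamma(D^c)^{1/2}$, by Cauchy–Schwarz. The function $J$ is concave, symmetric about $1/2$ and zero at $0$, so $|J(p)-J(p')|\le J(|p-p'|)$. Also $J(p)\le\sqrt p$, because $J(p)$ is the integral of a standard normal variable over an event of probability $p$. The right-hand side therefore changes by at most $\gamma(D^c)^{1/2}$ as well. □

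The distribution of ranks does not depend on the fitness. Together with Lemma 1, this recovers the exact coefficient $b$.

**LEMMA 2.** *Let $f\in\mathcal C_\theta(x^*)$ and $4\sigma\sqrt d<\alpha R$. With independent or mirrored sampling,*
$$E\langle S,v\rangle\ \ge\ \Big(\alpha-\frac{4\sigma\sqrt d}{R}\Big)b-4ne^{-d/4}.$$

PROOF. Put $F(z)=f(X+\sigma z)$ and $\beta=\alpha-4\sigma\sqrt d/R$. For $z'\in D$, the angle between $x^*-X-\sigma z'$ and $v$ is at most $\omega=\arcsin(2\sigma\sqrt d/R)\le4\sigma\sqrt d/R$. Since $\beta\le\cos(\theta+\omega)$, we have $\arcsin\beta\le\pi/2-\theta-\omega$. Thus (2) gives
$$F(z')<F(z)\quad\text{and}\quad F(-z')>F(-z)\qquad(z,z'\in D,\ z'-z\in\mathcal K_\beta). \tag{5}$$

Let $\zeta_1\in\{\pm z_1\}$ be the vector retained from the first sample, and set $w_{n+1}=0$. Summation by parts and exchangeability give
$$E\langle S,v\rangle=n\sum_{k=1}^n(w_k-w_{k+1})\,E\big[\langle\zeta_1,v\rangle\,1_{\{\zeta_1\text{ has rank}\le k\}}\big]. \tag{6}$$
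Condition on the other samples. Then $\zeta_1$ has rank at most $k$ when $F(\zeta_1)<t_k$, where $t_k$ is the $k$th smallest of the other retained values and $t_n=\infty$. Let $U_k$ be the conditional probability of this event. The retained values are i.i.d. without atoms. So, whatever $f$ is, $U_k$ is distributed as the $k$th smallest of $n-1$ independent uniform variables for $k<n$, and $U_n=1$.

With independent sampling, the term $k=n$ in (6) vanishes. For $k<n$, the set $A=\{F<t_k\}$ has measure $U_k$, and Lemma 1 applies by (5). The conditional expectation is at least $\beta J(U_k)-2e^{-d/4}$.

With mirrored sampling, let $A$ be the set of $z$ that win against $-z$ and satisfy $F(z)<t_k$. It has measure $U_k/2$, and Lemma 1 again applies by (5). The conditional expectation equals $2\int_A\langle z,v\rangle\,d\gamma$ and is at least $2\beta J(U_k/2)-4e^{-d/4}$.

For the linear function $F=-\langle v,\cdot\rangle$, these sets are half-spaces. The conditional expectations are then exactly $J(U_k)$ and $2J(U_k/2)$, and (6) equals $b$. Hence the main terms add up to $\beta b$. The coefficients $w_k-w_{k+1}$ that we used are nonnegative. They sum to at most $2$ in the first case and at most $1$ in the second, which bounds the error by $4ne^{-d/4}$. □

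We first state the resulting rate for the scale-invariant step-size used in [4].

**THEOREM 1.** *Consider independent or mirrored sampling in any environment, with $\eta\sigma_k=\alpha bR_k/d_n$. Suppose that*
$$\delta_d:=\frac{4b}{\eta\sqrt d}+\frac{4ne^{-d/4}}{\alpha b}<\frac12 .$$
*Then, almost surely,*
$$\liminf_{k\to\infty}\ -\frac{d}{\lambda k}\ln\frac{R_k}{R_0}\ \ge\ (1-2\delta_d)\,\frac d{d_n}\,\alpha^2\,\mathrm{CR}_{\rm sph}.$$
*The same bound holds in expectation for every $k\geq1$. It tends to $\alpha^2\mathrm{CR}_{\rm sph}$ as $d\to\infty$.*

PROOF. We have
$$R_{k+1}^2=R_k^2-2\eta\sigma_kR_k\langle S,v\rangle+\eta^2\sigma_k^2\|S\|^2. \tag{7}$$
Given the past, Lemma 2 yields $E\langle S,v\rangle\ge(1-\delta_d)\alpha b$, while (1) and (4) yield $E\|S\|^2\le d_n$. With $q=(1-2\delta_d)\alpha^2b^2/d_n$, the process $e^{qk}R_k^2$ is therefore a nonnegative supermartingale. It is almost surely bounded, which gives the first claim. Jensen's inequality gives the second. □

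### 3.2 Asymptotic Results

The distance to the optimum is not needed to obtain this rate.

**THEOREM 2.** *Consider independent or mirrored sampling. Fix $\delta,\varepsilon\in(0,1)$, and let $R_0\le1$ and*
$$\rho_k=\exp\big(-(1-\delta)\,\alpha^2\,\mathrm{CR}_{\rm sph}\,\lambda k/d\big),\qquad \eta\sigma_k=\alpha b\rho_k/d .$$
*With probability $1-o(1)$, uniformly over environments, $R_k\le(1+\delta)\rho_k$ holds up to and including the first $k$ with $\rho_k\le\varepsilon$.*

PROOF. Put $r_k=R_k/\rho_k$ and stop when $r_k>1+\delta$. By (1) and (7), the increments of $r_k^2$ have conditional second moments $O(d^{-2})$. There are $O(d)$ iterations. Hence the largest increment tends to zero in probability, and by Doob's inequality so does the maximal absolute value of the martingale part.

When $1\le r_k\le1+\delta$, Lemma 2 and (7) bound the conditional mean of the increment by
$$\frac{\alpha^2b^2}{d}\big((r_k-1)^2-\delta r_k^2+o(1)\big),$$
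which is negative for large $d$. So $r_k$ crosses the interval $[1,1+\delta]$ with probability $o(1)$. □

We turn to orthogonal groups. The next lemma says that $d$ ranked offspring give a direction almost as good as the angle condition would guarantee for an exact gradient.

**LEMMA 3.** *Fix $n$ and $\theta'<\pi/2$ with $\cos\theta'<\alpha b/\sqrt n$, and suppose that $\sigma\sqrt d/R\to0$. Then the angle between $\sum_jS_j$ and $v$ is at most $\theta'$ with probability $1-o(1)$, uniformly over $f\in\mathcal C_\theta(x^*)$.*

PROOF. The variables $Y_j=\langle S_j,v\rangle$ are exchangeable. Their fourth moments are bounded by (1), and $EY_j\ge\alpha b-o(1)$ by Lemma 2. We show that $\mathrm{Cov}(Y_1,Y_2)=o(1)$.

Write $h(Q_j)=E[Y_j\mid Q_j]$. The covariance equals that of $h(Q_1)$ and $E[h(Q_2)\mid Q_1]$, so it suffices to show that the latter variable has variance $o(1)$. This variance is
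$$E[h(Q_2)h(Q_2')]-(Eh)^2,$$
where $Q_2'$ is a conditionally independent copy of $Q_2$ given $Q_1$.

A law on pairs of orthonormal frames that is invariant under the orthogonal group is determined by the law of the matrix of their inner products. For $(Q_2,Q_2')$, this matrix is an $n\times n$ corner of a uniform orthogonal matrix of order $d-n$. For two independent frames, the order is $d$. Such a corner, multiplied by the square root of the order, converges in total variation to a standard normal matrix [9]. The two laws of pairs thus have total variation distance $o(1)$. The product of the two values of $h$ has a bounded second moment under both, so the variance is $o(1)$.

Chebyshev's inequality now gives $\sum_jY_j\ge B(\alpha b-o(1))$ with probability $1-o(1)$. By orthogonality, (1) and (4), with probability $1-o(1)$ we also have
$$\Big\|\sum_jS_j\Big\|^2=\sum_j\|S_j\|^2\le(1+o(1))Bd.$$
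The cosine of the angle is therefore at least $\alpha b\sqrt{B/d}-o(1)=\alpha b/\sqrt n-o(1)$. □

**THEOREM 3.** *Let $\theta<\theta'<\pi/2$ and let $n$ be a sufficiently large constant. An iteration of Algorithm 1 uses at most $d+\sqrt d+1$ evaluations and multiplies $\rho$ by $\sin\theta'+o(1)$. It preserves $\|X-x^*\|\le\rho$ with probability $1-o(1)$, uniformly over environments.*

PROOF. Only the last claim needs an argument. Choose $n$ with $\cos\theta'<\alpha b/\sqrt n$. After line 1 we have $\rho/(4d)\le R\le\rho$, except with probability $2^{-d}$. By Lemma 3 we may assume that the angle $\vartheta$ between $e$ and $v$ is at most $\theta'$. The new distance $R'$ then satisfies
$$R'^2\le R^2-2R\rho'\cos^2\theta'+\rho'^2\cos^2\theta'=\rho'^2\sin^2\theta'+(\rho'-R)(\rho'\cos2\theta'-R). \tag{8}$$
If $\theta'\ge\pi/4$, the last product is nonpositive and we are done.

Let $\theta'<\pi/4$. Since $\mathcal C_\theta\subset\mathcal C_{\theta'}$, condition (2) shows that $t\mapsto f(X+te)$ is

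- strictly decreasing for $t<R\cos\vartheta-R\sin\vartheta\tan\theta'$, and
- strictly increasing for $t>R\cos\vartheta+R\sin\vartheta\tan\theta'$.

The first threshold is at least $R\cos2\theta'/\cos\theta'$, a number in $[0,\rho]$. The second is at most $R/\cos\theta'$. Therefore
$$R\cos2\theta'-\Delta\le\hat t\cos\theta'\le R+\Delta .$$
It follows that $R\le\rho'\le\rho$ and $\rho'\cos2\theta'\le R+2\Delta$. So (8) gives $R'^2\le\rho^2\sin^2\theta'+2\rho\Delta$, which is the square of the new $\rho$. □

## 4. CONVERGENCE RATE UPPER BOUNDS FOR ALL ALGORITHMS

We use two standard properties of normal vectors.

**(G1)** Let $Y\sim N(m,\Gamma)$ with $\|\Gamma\|=O(1/d)$, and fix $\zeta>0$. Then $\|Y\|$ is within $\zeta$ of $(\|m\|^2+\operatorname{tr}\Gamma)^{1/2}$ except with probability $e^{-\Omega(d)}$, uniformly in $m$. This is Gaussian concentration.

**(G2)** Suppose that at most $\ell$ adaptively chosen linear functionals of a standard normal vector $H$ are observed. Let $P$ be the orthogonal projection onto their span. Given the observations, $PH$ is known and $(I-P)H\sim N(0,I-P)$. If a unit vector $u$ is determined by the observations, then $\langle u,H\rangle^2$ is bounded by a $\chi^2_{\ell+1}$ variable, so
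$$E\exp(\langle u,H\rangle^2/4)\le2^{(\ell+1)/2}.$$
Both statements follow by orthonormalizing the functionals in the order of their choice, with $u$ last.

### 4.1 Changing Fitness

The environment will present a sphere function with the wrong center $c$. The next lemma shows that this can be done, at all points that matter, within the smooth strongly convex class.

**LEMMA 4.** *For $c\ne x^*$ let*
$$\mathcal E(c)=\big\{y:\ \alpha^2\|c-x^*\|^2+4|\langle y-x^*,c-x^*\rangle|\le\sin^2\theta\,\|y-x^*\|^2\big\}.$$
*There is $f\in\mathcal S_\theta(x^*)$ such that $f(y)=\alpha^2\big(\tfrac12\|y\|^2-\langle y,c\rangle\big)$ on $\mathcal E(c)$.*

PROOF. We use the extension theorem of Wells [23], see also [5]. Values $\phi$ and gradients $g$ prescribed on a closed set extend to a function on $\mathbb R^d$ with $s$-Lipschitz gradient if and only if all $x,y$ in the set satisfy
$$\phi(y)-\phi(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\tfrac s4\|y-x\|^2-\tfrac1{4s}\|g(y)-g(x)\|^2. \tag{9}$$

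Up to an additive constant, the desired function is $\frac{\alpha^2}2\|y-c\|^2$. We may thus assume $x^*=0$. Let $s=\sin\theta$. Prescribe $\phi(0)=0$ and $g(0)=0$. On $\mathcal E(c)$, which does not contain $0$, prescribe
$$\phi(y)=-\tfrac{s^2}2\|y\|^2-\alpha^2\langle y,c\rangle,\qquad g(y)=-s^2y-\alpha^2c .$$
Pairs within $\mathcal E(c)$ satisfy (9), because this quadratic has an $s^2$-Lipschitz gradient. For the points $0$ and $y$, taken in either order, (9) multiplied by $4s/\alpha^2$ reads
$$\pm2s\langle y,c\rangle\le s^2\|y\|^2-2s^2\langle y,c\rangle-\alpha^2\|c\|^2 .$$
This holds on $\mathcal E(c)$. Extend $\phi$ and take $f=\frac12\|\cdot\|^2+\phi$. □

A first consequence is that the factor $\alpha^2$ in Section 3 is exact. The statement also covers selective mirroring.

**PROPOSITION 1.** *Consider any strategy of Section 2.1 with $\eta\sigma=\tau R/d$ for a fixed $\tau>0$, and let $0<\theta_1<\theta$. For every parent there is $f\in\mathcal S_\theta(x^*)$ on which the next distance $R'$ satisfies*
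$$E[R'^2]/R^2\ \ge\ 1-\frac{2\lambda}{d}\big(\cos^2\theta_1\,\mathrm{CR}_{\rm sph}+o(1)\big).$$

PROOF. Apply Lemma 4 with $c-x^*$ orthogonal to $v$ and of length $R\tan\theta_1$. Since $\alpha\tan\theta_1<\sin\theta$, the set $\mathcal E(c)$ contains a ball of radius $\Omega(R)$ around $X$. All offspring lie in this ball with probability $1-o(1)$.

Let $u$ be the unit vector from $X$ towards $c$. The offspring are ranked by $-2\langle u,z\rangle/\cos\theta_1+\sigma\|z\|^2/R$, and the last term tends to a constant. With probability $1-o(1)$, the ranking is therefore that of $-\langle u,z\rangle$. By (1),
$$E\langle S,v\rangle\to b\langle u,v\rangle=b\cos\theta_1.$$
Moreover $E\|S\|^2/d\to1$, because $Z^\top Z/d\to I$ in mean. Now use (7) and $2\tau b\cos\theta_1-\tau^2\le b^2\cos^2\theta_1$. □

We come to the main result. Against a general algorithm, the error in the center must be shaped like the algorithm's remaining uncertainty. Every evaluation then has the same signal-to-noise ratio, close to $\cot^2\theta$. The resulting rate $-\ln\sin\theta=\frac12\ln(1+\cot^2\theta)$ is Shannon's capacity of a Gaussian channel with this ratio.

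**THEOREM 4.** *Let $0<\theta<\pi/2$, $0<\varepsilon<1$ and $L=\ln\varepsilon/\ln\sin\theta$. Then*
$$L\ \le\ \liminf_{d\to\infty}\frac{N_{\rm gen}(d,\theta,\varepsilon)}d\ \le\ \limsup_{d\to\infty}\frac{N_{\rm gen}(d,\theta,\varepsilon)}d\ \le\ \lfloor L\rfloor+1 .$$
*The first inequality remains true if the environment is restricted to $\mathcal S_\theta(x^*)$. The last is achieved by Algorithm 1, which uses only ranks. On both classes, the optimal rate $d\ln(1/\varepsilon)/N_{\rm gen}$, for $d\to\infty$ and then $\varepsilon\to0$, is therefore*
$$-\ln\sin\theta=-\tfrac12\ln(1-\alpha^2)=\ln\frac{K+1}{K-1}.$$

PROOF. For the last inequality, choose $\theta'>\theta$ with $(\sin\theta')^{\lfloor L\rfloor+1}<\varepsilon$ and apply Theorem 3 to $\lfloor L\rfloor+1$ iterations.

For the first inequality, consider an algorithm with at most $td$ evaluations, where $t<L$. Choose $\nu<1$ and $\theta_1<\theta$ such that
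$$r:=\nu(\sin\theta_1)^t>\varepsilon.$$
Fix the seed of the algorithm. All estimates will be uniform in it.

*The environment.* Draw $x^*\sim N(0,\Sigma_0)$ with $\Sigma_0=\nu^2I/d$. In generation $k$, draw an independent standard normal vector $G_k$, put
$$c_k=x^*+\tan\theta_1\,\Sigma_k^{1/2}G_k,$$
and take $f_k$ from Lemma 4. Let $P_k$ project onto the span of the vectors $\Sigma_k^{1/2}y$, where $y$ runs through the points evaluated in this generation. Define
$$\Sigma_{k+1}=\Sigma_k^{1/2}\,(I-\cos^2\theta_1\,P_k)\,\Sigma_k^{1/2}. \tag{10}$$
Then $\|\Sigma_k\|\le1/d$, and each evaluation multiplies the determinant by $\sin^2\theta_1$ or by $1$. The arithmetic-geometric mean inequality gives, throughout the run,
$$r_k^2:=\operatorname{tr}\Sigma_k\ \ge\ d\,(\det\Sigma_k)^{1/d}\ \ge\ r^2. \tag{11}$$

*The ideal run.* Suppose that every query $y$ of generation $k$ is answered by $\alpha^2(\frac12\|y\|^2-\langle y,c_k\rangle)$, whether or not $y\in\mathcal E(c_k)$. We claim that, given the answers before generation $k$, the law of $x^*$ is $N(m_k,\Sigma_k)$ for some $m_k$. If this holds for $k$, then conditionally
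$$c_k=m_k+\frac{\Sigma_k^{1/2}H}{\cos\theta_1},\qquad x^*=m_k+\Sigma_k^{1/2}(\cos\theta_1\,H+\sin\theta_1\,H'),$$
with independent standard normal $H$ and $H'$. The answers reveal $P_kH$, so (G2) gives the covariance (10) and proves the claim.

By (11) and (G1), the output of the ideal run is farther than $\varepsilon$ from $x^*$, except with probability $e^{-\Omega(d)}$.

*The two runs agree.* Fix $\zeta>0$. In the ideal run, let $y$ be a first-stage query or a listed point of generation $k$. It is determined after at most $\ell_d$ answers of this generation. Except with probability $e^{-\Omega(d)}$,
$$\|c_k-x^*\|\le r_k\tan\theta_1+\zeta,\qquad \|y-x^*\|\ge r_k-\zeta,\qquad |\langle y-x^*,c_k-x^*\rangle|\le\zeta\|y-x^*\|. \tag{12}$$
These bounds are obtained as follows.

- The first is (G1).
- The second is also (G1). When $y$ is chosen, the conditional covariance of $x^*$ has the form (10) with a projection of rank at most $\ell_d$. Its trace is thus at least $r_k^2-\ell_d/d$.
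- For the third, condition on $x^*$ and the earlier generations, so that the answers are affine in $G_k$. Let $u$ be the direction of $\Sigma_k^{1/2}(y-x^*)$. The left side is at most $\tan\theta_1\,\|y-x^*\|\,|\langle u,G_k\rangle|/\sqrt d$. Apply (G2) and Markov's inequality, using $\ell_d=o(d)$.

Since $\alpha\tan\theta_1<\sin\theta$ and $r_k\ge r$, a sufficiently small constant $\zeta$ makes (12) imply $y\in\mathcal E(c_k)$. There are $O(d^3)$ such points in the run. So the real and ideal runs coincide except with probability $e^{-\Omega(d)}$.

Finally, $\|x^*\|\le1$ with probability $1-o(1)$. By averaging, there is an outcome of $(x^*,G_0,G_1,\dots)$ with $\|x^*\|\le1$ for which the algorithm succeeds with probability $o(1)$ over its seed. This outcome defines an admissible environment. □

The environment above reacts to past queries. When $\alpha$ is small, this hardly matters.

**THEOREM 5.** *Suppose that every generation has exactly $\lambda\le\ell_d$ evaluations, and that the sequence $f_0,f_1,\ldots\in\mathcal S_\theta(x^*)$ is fixed before the run. Reaching distance $\varepsilon$ with probability $2/3$ still requires $(2\tan^2\theta-o(1))\,d\ln(1/\varepsilon)$ evaluations in the worst case. The rate is thus at most $\alpha^2/(2(1-\alpha^2))$.*

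PROOF. Let the budget be $td$ with $t<2\tan^2\theta\ln(1/\varepsilon)$. In the previous proof, replace the centers by
$$c_k=x^*+\frac{r_k\tan\theta_1}{\sqrt d}\,G_k,\qquad r_k^2=\nu^2\Big(1+\frac{\lambda\cot^2\theta_1}{d}\Big)^{-k}.$$
They no longer depend on the queries. For $\nu$ close to $1$ and $\theta_1$ close to $\theta$, the numbers $r_k$ stay above a constant $r>\varepsilon$ during the run.

In the ideal run, $x^*$ is again conditionally normal. Its covariance now satisfies
$$\Sigma_{k+1}^{-1}=\Sigma_k^{-1}+d\,r_k^{-2}\cot^2\theta_1\,P_k,$$
where $P_k$ projects onto the span of the queries of generation $k$. Induction gives $\operatorname{tr}\Sigma_k^{-1}\le d^2/r_k^2$, and Cauchy–Schwarz gives $\operatorname{tr}\Sigma_k\ge r_k^2$. In the same way, the trace within generation $k$ is at least $r_{k+1}^2=r_k^2-o(1)$. Hence (12) and the rest of the proof hold unchanged. □

### 4.2 Fixed Fitness

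On a fixed smooth strongly convex function, acceleration gives a rate of order $\alpha$ [19]. We show that no comparable gain is possible on $\mathcal C_\theta$. As in the constructions of Nemirovski and Yudin [18], the function reveals its pieces one at a time.

**LEMMA 5.** *Let $\mathcal B_1,\dots,\mathcal B_M$ be closed balls with centers $c_j$ and radii at least $\|c_j-x^*\|/\sin\theta$. Put $c_{M+1}=x^*$. Let $j(y)$ be the first index with $y\notin\mathcal B_j$, or $M+1$ if there is none. For an increasing bijection $h:\mathbb R\to(0,1)$, the function*
$$f(y)=-j(y)+h\big(\|y\|^2-2\langle y,c_{j(y)}\rangle\big)$$
*belongs to $\mathcal C_\theta(x^*)$ and has convex sublevel sets.*

PROOF. Let $y,y'$ satisfy the premise of (2), and let $j=j(y')$. Then $\|c_j-x^*\|\le\sin\theta\,\|y'-c_j\|$, so the angle between $y'-c_j$ and $y'-x^*$ is at most $\theta$. Hence $\langle y-y',y'-c_j\rangle>0$ and $\|y-c_j\|>\|y'-c_j\|$. This implies $j(y)\le j$ and $f(y)>f(y')$.

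Each nonempty proper sublevel set is the intersection of $\mathcal B_1,\dots,\mathcal B_{j-1}$ with a ball around $c_j$, for some $j$. □

The next proof treats the centers as parties in a communication protocol. This follows the Fisher information approach to distributed estimation [6].

**THEOREM 6.** *There is an absolute constant $c_0>0$ such that, for $\alpha\le1/2$ and $\varepsilon\le\alpha/20$,*
$$\liminf_{d\to\infty}\frac{N_{\rm fix}(d,\theta,\varepsilon)}{d}\ \ge\ \frac{c_0}{\alpha^2\ln(1/\alpha)}\Big\lfloor\log_{10}\frac{\alpha}{2\varepsilon}\Big\rfloor .$$
*This holds even for functions with convex sublevel sets.*

PROOF. We construct a random function, so it suffices to consider deterministic algorithms. The output is treated as one last query.

*The function.* Put
$$\kappa=\tan\theta\ge\sqrt3,\qquad W=\lceil\kappa^2\rceil,\qquad \bar p=\Big\lfloor\log_{10}\frac{\alpha}{2\varepsilon}\Big\rfloor,\qquad a_p=\tfrac12\,10^{-p}.$$
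Draw $x^*\sim N(0,a_0^2I/d)$. For each *phase* $p=1,\dots,\bar p$ and each $j=1,\dots,W$, let
$$c_{p,j}=x^*+s_pG_{p,j},\qquad s_p=\kappa a_p/\sqrt d,$$
with independent standard normal $G_{p,j}$. Let $\mathcal B_{p,j}$ be the ball of radius $a_p\sqrt{\kappa^2+2}$ around $c_{p,j}$. Order the balls lexicographically and define $f$ as in Lemma 5.

Let $\mathcal F_p$ be generated by the centers of the phases before $p$. Given $\mathcal F_p$, we have $x^*\sim N(m_p,\omega_p^2I)$, where
$$\frac1{d\omega_p^2}=\frac1{a_0^2}+\frac W{\kappa^2}\sum_{1\le q<p}\frac1{a_q^2},\qquad\text{so}\qquad 50a_p^2\le d\omega_p^2\le100a_p^2 . \tag{13}$$

With probability $1-o(1)$, the following hold for all $p$.

- (a) $\|x^*\|\le1$ and $\|x^*-m_p\|\ge6a_p$.
- (b) The balls satisfy the assumption of Lemma 5, and each contains the $\varepsilon$-ball around $x^*$.
- (c) Every point of $\bigcap_j\mathcal B_{p,j}$ is within $3a_p$ of $x^*$.

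Property (a) follows from (G1) and (13). For (b), note that $\|c_{p,j}-x^*\|\to\kappa a_p$ in probability, and that
$$\frac{\kappa^2}{\kappa^2+2}<\sin^2\theta,\qquad \big(\sqrt{\kappa^2+2}-\kappa\big)a_p>\alpha a_p\ge\varepsilon.$$
For (c), let $\bar c$ be the mean of the $W$ centers of the phase. Their mean squared distance from $\bar c$ tends to $\kappa^2a_p^2(1-1/W)\ge(\kappa^2-1)a_p^2$. Averaging the $W$ ball constraints thus gives $\|y-\bar c\|^2\le3a_p^2+o(1)$. Also $\|\bar c-x^*\|\le a_p+o(1)$, and $1+\sqrt3<3$.

*One phase.* Let $T_p$ be the index of the first query that lies in all balls of phases $1,\dots,p$, with $T_0=1$. Put
$$N=\lfloor10^{-6}\kappa^2d/\ln(W+1)\rfloor.$$
Call phase $p$ *short* if $T_{p-1}<\infty$ and $T_p<T_{p-1}+N$. We claim that this has probability at most $1/20+o(1)$.

Condition on $\mathcal F_p$, which determines $T_{p-1}$ and the queries up to that time. Write $G_j=G_{p,j}$. Consider the $N$ queries starting at $T_{p-1}$, stopping early at $T_p$. For each such query $y$, record the first $j$ with $y\notin\mathcal B_{p,j}$ together with $\langle y,c_{p,j}\rangle$, or record that there is no such $j$. This transcript $\mathcal T$ determines the answers before $T_p$ among these queries, and whether the phase is short.

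If the phase is short, let $e$ be the unit vector from $m_p$ towards query $T_p$. Otherwise, or if these points coincide, let $e=0$. By (a) and (c), a short phase gives $\langle e,x^*-m_p\rangle\ge6a_p\cos(\pi/6)\ge5a_p$, outside an event of probability $o(1)$. Since $\|x^*-m_p\|$ has a bounded second moment,
$$E\langle e,x^*-m_p\rangle\ \ge\ 5a_p\,P(\text{short})-o(1). \tag{14}$$

We now bound the same expectation from above. Given $\mathcal F_p$, the centered normal vector
$$\sum_jG_j/s_p-(x^*-m_p)/\omega_p^2$$
is uncorrelated with every $c_{p,j}$, and hence independent of $e$. With $g_j=E[G_j\mid\mathcal F_p,x^*,\mathcal T]$, this yields
$$E\langle e,x^*-m_p\rangle=\frac{\omega_p^2}{s_p}\,E\Big\langle e,\sum_jg_j\Big\rangle\le\frac{100a_p}{\kappa\sqrt d}\Big(E\Big\|\sum_jg_j\Big\|^2\Big)^{1/2}. \tag{15}$$

Given $\mathcal F_p$ and $x^*$, the $G_j$ are independent. Testing the balls one after another splits $\mathcal T$ into messages, each a function of the earlier messages and a single $G_j$. Conditioning on such a message preserves independence. Thus $E\langle g_i,g_j\rangle=E\langle G_i,G_j\rangle=0$ for $i\ne j$.

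Stack the vectors into $G,g\in\mathbb R^{dW}$. Let $u$ be a unit vector parallel to $g$, defined for every possible transcript. By Jensen's inequality,
$$E\Big\|\sum_jg_j\Big\|^2=E\|g\|^2\le E\langle u,G\rangle^2 .$$
The indices in $\mathcal T$ form one of at most $(W+1)^N$ sequences. If a sequence is prescribed in place of the true one, the rest of the transcript consists of at most $N$ adaptive linear measurements of $G$, and (G2) applies. Summing over all sequences gives
$$E\exp(\langle u,G\rangle^2/4)\le(W+1)^N\,2^{(N+1)/2}.$$
As $W\geq3$, Jensen's inequality yields $E\langle u,G\rangle^2\le6N\ln(W+1)$. Now (14) and (15) give $P(\text{short})\le20\sqrt{6\cdot10^{-6}}+o(1)$, which proves the claim.

*Conclusion.* Suppose that the algorithm succeeds with fewer than $\bar pN/2$ evaluations and that (b) holds. Then its output lies in all balls, so more than half of the phases are short. By Markov's inequality, this has probability at most $1/10+o(1)$. Hence $N_{\rm fix}\ge\bar pN/2$ for large $d$. Finally, $\kappa^2\ge3/(4\alpha^2)$ and $W+1\le\alpha^{-3}$. □

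## 5. SUMMARY AND CONCLUSION

The table collects the worst-case rates under changing fitness, for optimal weights and in the limits of large dimension and then large $n$. The second row uses the sphere value reported in [4].

| Strategy | Rate | $K=10$ | $K=100$ |
|---|---|---|---|
| Positive weights, independent or fully mirrored | $\alpha^2/4$ | 0.083 | 0.0098 |
| Selective mirroring | $\le0.39\,\alpha^2$ | $\le0.129$ | $\le0.0153$ |
| Positive and negative weights | $\alpha^2/2$ | 0.165 | 0.0196 |
| Algorithm 1, optimal among all algorithms | $-\frac12\ln(1-\alpha^2)$ | 0.201 | 0.0200 |

Within the angle condition, the advantage of negative weights requires neither local linearity nor convexity nor continuity. Their guaranteed rate exceeds the worst-case rate of selective mirroring. The room for further improvement is also known exactly. At condition number 100, function values, memory and derandomization together gain about 2% over ordinary weighted recombination. Derandomized sampling with ranks alone obtains all of this gain.

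The results have limits. The exact constants are asymptotic in $d$, and the step-size rules use $\theta$. The exact optimum refers to a fitness that can change between generations. For a fixed function and $\alpha\le1/2$, we have shown only that the optimal rate lies between $-\frac12\ln(1-\alpha^2)$ and $O(\alpha^2\ln(1/\alpha))$. Whether the logarithm can be gained is open, as is the exact worst-case rate of selective mirroring.

## 6. REFERENCES

[1] Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32, 2022.

[2] Y. Akimoto, A. Auger, and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832, 2020.

[3] D. V. Arnold. Weighted multirecombination evolution strategies. *Theoretical Computer Science*, 361:18–37, 2006.

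[4] A. Auger, D. Brockhoff, and N. Hansen. Mirrored sampling in evolution strategies with weighted recombination. In *GECCO*, 2011.

[5] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

[6] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

[7] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[9] P. Diaconis, M. L. Eaton, and S. L. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 19, 1992.

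[10] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[11] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 61, 2015.

[12] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[13] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13, 1977.

[14] C. Guille-Escuret et al. Gradient descent is optimal under lower restricted secant inequality and upper error bound. In *NeurIPS*, 2022.

[15] W. Hoeffding. On the distribution of the expected values of the order statistics. *Annals of Mathematical Statistics*, 24, 1953.

[16] J. Jägersküpper. Lower bounds for randomized direct search with isotropic sampling. *Operations Research Letters*, 36, 2008.

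[17] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

[20] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN IX*, 2006.

[21] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86, 2023.

[22] H. Wang, M. Emmerich, and T. Bäck. Mirrored orthogonal sampling with pairwise selection in evolution strategies. In *ACM Symposium on Applied Computing*, 2014.

[23] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

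[24] W. Wu et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

[25] H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200, 2025.
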